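\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WT}{\texttt{WT}}
\newcommand{\cV}{\mathcal{V}}

\title{\bf Weakest Types, Returns to Scale, and\\ Incentive Compatible Core-Selecting Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When bidders view goods as complements, an incentive compatible core-selecting auction generally does not exist. Prasad, Balcan, and Sandholm observed that information about the bidders can remove this obstacle, provided it pushes the prices of the weakest-type (WT) auction into the core. We ask for which valuations this is guaranteed when the designer knows each valuation only up to a factor $\alpha<1$. With indivisible items, such information does not enlarge the gross-substitutes domain. With divisible goods and concave valuations, the answer is governed by returns to scale. WT is always in the core if every valuation satisfies $v(\lambda x)\ge\lambda^\alpha v(x)$ for $\lambda\in[0,1]$, even under perfect complementarity, and this domain is maximal when the numbers of bidders and goods are unrestricted. For $n$ bidders, $m$ goods, and concave valuations with returns to scale at most $\rho<1$, the accuracy required in the worst case is exactly $k^\rho(k-1)^{1-\rho}-(k-1)$, where $k=\min\{m,n-1\}$. Below this threshold we give a tight bound on the distance from WT to the core. If in addition marginal values vary smoothly and no bidder wins more than a $\sigma$ fraction of any good, the required accuracy is of order $\sigma^{1-\rho}$. Finally, the threshold carries over to combinatorial auctions with many indivisible units of each good and bidders of comparable size.
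\end{abstract}

\section{Introduction}

A seller who runs an efficient \emph{combinatorial auction (CA)} would like two things from its prices. They should be \emph{incentive compatible (IC)}, so that bidders can simply report their values. They should also lie in the \emph{core}, so that no group of bidders has offered the seller a better deal. The Vickrey-Clarke-Groves (VCG) auction delivers both when goods are substitutes~\citep{AM02,MS09}. With complements VCG can leave the core, and then a designer who knows nothing about the bidders cannot have both properties~\citep{OS10,GL16}.

Prasad, Balcan, and Sandholm~\citep{PBS25} showed that this conclusion depends on the designer's ignorance. Suppose her knowledge is described by a closed convex \emph{type space}. The relevant prices are then those of the \emph{weakest-type (WT)} auction~\citep{KP98,BPS23}, and the obstacle disappears when they are in the core. This test is applied one valuation profile at a time. It does not say whether any natural kind of knowledge passes it at \emph{every} profile, which is what a designer needs before committing to an auction. In the experiments of~\citep{PBS25}, WT repaired a core violation of VCG on only about $2\%$ to $4\%$ of instances.

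In this paper we consider a designer who knows each valuation up to a multiplicative factor $\alpha$, and we ask: \emph{what takes the place of the substitutes condition, and how large does $\alpha$ have to be?} For divisible goods and concave valuations we answer both questions exactly. The condition concerns how fast value grows when a whole bundle is scaled up, and it allows the goods in the bundle to be perfect complements. For example, if halving a bundle always preserves at least $1/\sqrt2$ of its value, then knowing valuations within a factor of two yields an IC core-selecting auction for any number of bidders and goods.

\subsection{Our Contributions}

First, we show that approximate information is of no help in the worst case when items are indivisible (Proposition~\ref{prop:indivisible}). For every $\alpha<1$, any valuation that violates gross substitutes can be combined with single-item bidders so that no IC core-selecting CA exists.

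Second, for divisible goods and concave valuations, we identify a maximal domain for each accuracy $\alpha\in(0,1)$ and each number of bidders $n\ge3$ (Theorem~\ref{thm:domain}). On this domain WT is always in the core. For any valuation outside it, copies of that valuation on separate goods and one bidder from the domain rule out every IC core-selecting auction. The valuations that belong to the domain for all $n$ are exactly those with returns to scale at most $\alpha$.

Third, we fix $n$ bidders, $m$ divisible goods, and concave valuations with returns to scale at most $\rho<1$, and we find the worst-case factor by which WT can violate a core constraint (Theorem~\ref{thm:ratio}). The accuracy may differ from bidder to bidder. For a common accuracy $\alpha$, an IC core-selecting auction is guaranteed to exist if and only if
\begin{equation}\label{eq:threshold}
\alpha\ \ge\ \alpha^*(k,\rho):=k^\rho(k-1)^{1-\rho}-(k-1),\qquad k=\min\{m,n-1\}.
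\end{equation}
This threshold is $0$ for $k=1$, is $2^\rho-1$ for $k=2$, and tends to $\rho$ as $k\to\infty$. Below it we obtain a tight bound on the amount by which the core-selecting auctions of~\citep{PBS25} raise WT prices, and hence an upper bound on bidders' incentives to deviate (Corollary~\ref{cor:incentives}).

Finally, we give two extensions. If marginal values vary smoothly, as they do for Cobb-Douglas and CES valuations, and no bidder wins more than a $\sigma$ fraction of any good, then accuracy of order $\sigma^{1-\rho}$ suffices, and this order is optimal (Theorem~\ref{thm:thick}). So any fixed $\alpha>0$ is enough in a sufficiently thick market of this kind, although $\alpha=0$ is not. We also return to ordinary CAs. When each good is sold in sufficiently many indivisible units and bidders are of comparable size, WT is exactly in the core for $\alpha>\alpha^*$, and the impossibility persists for $\alpha<\alpha^*$ (Theorem~\ref{thm:units}).

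\subsection{Related Work}

\paragraph{Weakest types}
The WT auction is due to Krishna and Perry~\citep{KP98} in Bayesian form and to Balcan, Prasad, and Sandholm~\citep{BPS23} in the form used here. The latter bound its revenue in terms of the quality of the designer's information. The closest work to ours is~\citep{PBS25}, which connects WT to the core and extends the minimum-revenue core of Day and Milgrom~\citep{DM08} to type spaces. The negative half of our Lemma~\ref{lemma:reduction} is a version of the impossibility results in~\citep{PBS25,GL16}, proved by the standard envelope argument~\citep{H79}.

\paragraph{Conditions for VCG to be in the core}
VCG is in the core exactly when bidders are substitutes in the coalitional game~\citep{BO02,AM02}. Ausubel and Milgrom~\citep{AM02} show that gross substitutes is the largest domain containing the additive valuations that guarantees this. Our domain theorem is modeled on theirs. Milgrom and Strulovici~\citep{MS09} treat multi-unit and divisible goods. Rostek and Yoder~\citep{RY25} show that core selection can succeed despite complements when heterogeneity among bidders is limited. Our Theorems~\ref{thm:domain} and~\ref{thm:ratio} allow arbitrary heterogeneity and cover markets in which VCG is outside the core.

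\paragraph{Distance from the core}
Karaca and Kamgarpour~\citep{KK18} compare the total VCG utility of a group with its joint contribution to welfare. For general reverse auctions they show that the ratio is at most the number of bidders that can feasibly be removed, and that this bound can be attained. We bound the corresponding ratio for WT in forward auctions with decreasing returns. Even for VCG, which corresponds to $\alpha=0$, our bound is at most $\min\{m,1/(1-\rho)\}$ for any number of bidders.

\paragraph{Competitive prices}
It is classical that competitive outcomes are in the core~\citep{SS69}. This explains why $\alpha\ge\rho$ should suffice. By Euler's identity, a bidder whose valuation is homogeneous of degree $\rho$ pays a $\rho$ fraction of her value at competitive prices, whereas WT charges her at least an $\alpha$ fraction. That comparison gives neither the converse nor the lower threshold~\eqref{eq:threshold}, which we prove without prices. Our thick-market result does use prices, along with the idea that VCG payoffs are competitive when bidders are negligible~\citep{MO87}.

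\section{Problem Formulation and Background on Weakest Types}

There is a set $N=\{1,\ldots,n\}$ of $n\ge2$ bidders with quasilinear utilities. Except in Sections~\ref{sec:indivisible} and~\ref{sec:units}, there are $m$ divisible goods with supply $s\in\R^m_{>0}$, and a \emph{valuation} is a continuous, nondecreasing, concave function $v_i:\R^m_{\ge0}\to\R_{\ge0}$ with $v_i(0)=0$. An allocation $\vec x=(x_1,\ldots,x_n)$ is feasible if $\sum_ix_i\le s$. Let $w(\vec v)$ be the maximum of $\sum_iv_i(x_i)$ over feasible allocations, and call a maximizer \emph{efficient}. For $K\subseteq N$, let $w_{-K}(\vec v)$ be the maximum welfare without the bidders in $K$, and let
\[
D_K(\vec v)=w(\vec v)-w_{-K}(\vec v)
\]
be their joint contribution. We omit $\vec v$ when it is clear.

A valuation has \emph{returns to scale at most $\rho$} if $v(\lambda x)\ge\lambda^\rho v(x)$ for all $x$ and all $\lambda\in[0,1]$. The \emph{Leontief valuations of degree $\rho$}, given by $v(x)=B(\min_{g:b_g>0}x_g/b_g)^\rho$ for a nonzero bundle $b$ and $B\ge0$, are examples in which goods are perfect complements.

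\subsubsection*{Type spaces and their accuracy}
The designer knows that $\vec v$ lies in a joint type space $\bTheta$. Write $\Theta_i(\vec v_{-i})=\{\widetilde v_i:(\widetilde v_i,\vec v_{-i})\in\bTheta\}$. For $\vec\alpha\in[0,1]^n$, we call $\bTheta$ \emph{$\vec\alpha$-accurate} if
\[
\widetilde v_i\ge\alpha_iv_i\ \text{ pointwise}\qquad\text{for all }\vec v\in\bTheta,\ i\in N,\ \widetilde v_i\in\Theta_i(\vec v_{-i}).
\]
When all $\alpha_i$ equal $\alpha$ we say \emph{$\alpha$-accurate}. The main example is a designer who has estimates $h_i$ and knows that $\alpha h_i\le v_i\le h_i$.

Our negative results need only very simple type spaces. Given a profile $\vec h$ and $K\subseteq N$, the \emph{scale type space} $\bTheta(\vec h,K)$ consists of the profiles with $v_i=t_ih_i$, $t_i\in[\alpha_i,1]$, for $i\in K$, and $v_i=h_i$ for $i\notin K$. It is an $\vec\alpha$-accurate product of segments.

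\subsubsection*{Core-selecting auctions}
An auction maps each profile in $\bTheta$ to an allocation $\vec x$ and prices $\vec p$. It is IC if at no $\vec v\in\bTheta$ can a bidder $i$ gain by reporting another type in $\Theta_i(\vec v_{-i})$. An outcome is in the \emph{core} if $\vec x$ is efficient and the utilities $u_i=v_i(x_i)-p_i$ satisfy
\begin{equation}\label{eq:core}
u_i\ge0\quad\forall i\in N,\qquad\qquad\sum_{i\in K}u_i\le D_K(\vec v)\quad\forall K\subseteq N.
\end{equation}
These are the usual core constraints, written in terms of utilities. An auction is \emph{core-selecting on $\bTheta$} if its outcome is in the core at every $\vec v\in\bTheta$.

\subsubsection*{The WT auction}
WT chooses an efficient allocation and sets prices $\vec p^{\WT}$ so that bidder $i$'s utility is
\[
u_i^{\WT}(\vec v)=w(\vec v)-\inf_{\widetilde v_i\in\Theta_i(\vec v_{-i})}w(\widetilde v_i,\vec v_{-i}).
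\]
It is a Groves mechanism, so it is IC, and a bidder cannot gain by a report outside her type space either. We study it through the \emph{rents}
\[
r_i(\vec v)=w(\vec v)-w(\alpha_iv_i,\vec v_{-i}).
\]
The following lemma does not use concavity, and it holds for indivisible items as well.

\begin{lemma}\label{lemma:reduction}
(a) If $\bTheta$ is $\vec\alpha$-accurate and $\vec v\in\bTheta$, then $0\le u_i^{\WT}\le r_i\le v_i(x_i)$ for every efficient $\vec x$. Hence WT is in the core at $\vec v$ if $\sum_{i\in K}r_i\le D_K$ for all $K\subsetneq N$.

(b) If $\sum_{i\in K}r_i(\vec h)>D_K(\vec h)$, then no IC auction is core-selecting on $\bTheta(\vec h,K)$.
\end{lemma}

\begin{proof}
(a) The first two inequalities hold because $\Theta_i(\vec v_{-i})$ contains $v_i$ and all its members dominate $\alpha_iv_i$. The third follows by evaluating the profile $(\alpha_iv_i,\vec v_{-i})$ at $\vec x$. Summing it over $i$ gives the core constraint for $K=N$.

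(b) Suppose such an auction exists, and fix $i\in K$. At the profile $(th_i,\vec h_{-i})$, let $U(t)$ be $i$'s utility, $W(t)$ the welfare, and $H(t)$ the value of her bundle under $h_i$. For $t<t'$, IC and efficiency give, respectively,
\[
U(t')-U(t)\ge(t'-t)H(t),\qquad W(t')-W(t)\le(t'-t)H(t').
\]
Summing along a uniform grid of mesh $\delta$ on $[\alpha_i,1]$ yields $U(1)-U(\alpha_i)\ge W(1)-W(\alpha_i)-\delta H(1)$. Since $U(\alpha_i)\ge0$ and $\delta$ is arbitrarily small, $i$'s utility at $\vec h$ is at least $r_i(\vec h)$. This contradicts~\eqref{eq:core}.
\end{proof}

\paragraph{Remark}
Part (b), and with it each of our impossibility results, extends to Bayesian IC under a suitable independent prior with full support. Let each $t_i$ equal $1$ with probability $1-\eta$ and be uniform on $[\alpha_i,1]$ otherwise. The same argument, applied to expectations over $\vec v_{-i}$, shows that type $h_i$ has expected utility at least $(1-n\eta)r_i(\vec h)$. Core utilities lie in $[0,w(\vec h)]$, so her utility at $\vec h$ is at least $r_i(\vec h)-2n\eta\,w(\vec h)$. For small $\eta$ this again contradicts~\eqref{eq:core}.

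\section{Impossibility with Indivisible Items}\label{sec:indivisible}

If all bidders have gross-substitutes valuations, VCG is in the core~\citep{AM02}. So is WT, whose utilities lie between zero and those of VCG. We show that no $\alpha<1$ enlarges this domain, by localizing the argument of Ausubel and Milgrom. We use their characterization~\citep[Theorem 10]{AM02}: a valuation $f$ on $m$ indivisible items is gross substitutes if and only if $\psi(p)=\max_S\,(f(S)-\sum_{g\in S}p_g)$ is submodular on $\R^m_{\ge0}$.

\begin{proposition}\label{prop:indivisible}
Let $\alpha<1$, and let $f$ be a valuation on $m$ indivisible items that is not gross substitutes. There is an $\alpha$-accurate type space, with one bidder whose valuation is $f$ and $m+2$ bidders who each want a single item, on which no IC auction is core-selecting.
\end{proposition}

\begin{proof}
The function $F(p)=\psi(p)+\sum_gp_g$ is not submodular. So there are distinct items $a,b$, a vector $p$, and $\delta_a,\delta_b>0$ with $F_{11}+F_{00}-F_{10}-F_{01}>0$, where $F_{ij}$ is the value of $F$ after $p_a$ is raised by $i\delta_a$ and $p_b$ by $j\delta_b$. By continuity we may assume $p_a,p_b>0$. The mixed difference is additive when the rectangle is subdivided. Passing to a small subrectangle on which it is positive, we may assume $p_a\ge\alpha(p_a+\delta_a)$ and $p_b\ge\alpha(p_b+\delta_b)$.

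Take a known bidder with valuation $f$ and, for each item $g$, a known bidder who values $g$ at $p_g$. Add a set $K$ of two bidders, one who values $a$ in $[p_a,p_a+\delta_a]$ and one who values $b$ in $[p_b,p_b+\delta_b]$. This is a scale type space with accuracies at least $\alpha$. Welfare equals $F$ evaluated at the vector of highest single-item values. When both uncertain values are maximal, the rents in $K$ sum to $2F_{11}-F_{01}-F_{10}>F_{11}-F_{00}=D_K$. Lemma~\ref{lemma:reduction}(b) completes the proof.
\end{proof}

\section{A Maximal Domain for Divisible Goods}\label{sec:domain}

In Proposition~\ref{prop:indivisible}, a small drop in one bidder's value can erase most of a group's contribution. With divisible goods the group can shrink its bundles instead, and decreasing returns make this cheap. For $\alpha\in(0,1)$ and an integer $k\ge2$, let $\cV_{\alpha,k}$ be the class of valuations, on any number of goods, that satisfy
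\begin{equation}\label{eq:domain}
(k-1+\alpha)\;v\!\left(\tfrac{k-1}{k}\,x\right)\ \ge\ (k-1)\,v(x)\qquad\text{for all }x.
\end{equation}

\begin{theorem}\label{thm:domain}
Let $\alpha\in(0,1)$, $n\ge3$, and $k=n-1$.
\begin{enumerate}
\item[(i)] With $n$ bidders, WT is core-selecting on every $\alpha$-accurate type space whose valuations lie in $\cV_{\alpha,k}$.
\item[(ii)] Let $f$ be a concave valuation outside $\cV_{\alpha,k}$, and let $d\in(0,1]$. There is a market with an $\alpha$-accurate scale type space on which no IC auction is core-selecting. In it, $k$ bidders have multiples of $f$ on disjoint copies of the goods, and one bidder has a known Leontief valuation of degree $d$.
\item[(iii)] A valuation lies in $\bigcap_{j\ge2}\cV_{\alpha,j}$ if and only if it has returns to scale at most $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $y=1-1/k$.

(i) Fix $K\subsetneq N$. Let $\vec x$ be efficient, and let $\vec z$ attain $w_{-K}$ with $z_j=0$ for $j\in K$. Put $A=\sum_{j\in K}v_j(x_j)$ and $A'=\sum_{j\in K}v_j(yx_j)$. The allocation $\vec x'=y\vec x+(1-y)\vec z$ is feasible. By concavity it gives the bidders outside $K$ total value at least $y(w-A)+(1-y)(w-D_K)$. So its welfare is $w-\Delta$, where
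\[
0\le\Delta\le yA-A'+D_K/k.
\]
Evaluating $(\alpha v_i,\vec v_{-i})$ at $\vec x'$ gives $r_i\le\Delta+(1-\alpha)v_i(yx_i)$ for $i\in K$. Since $|K|\le k$,
\[
\sum_{i\in K}r_i\le k\Delta+(1-\alpha)A'\le D_K+(k-1)A-(k-1+\alpha)A'\le D_K,
\]
where the last step is~\eqref{eq:domain}. Now apply Lemma~\ref{lemma:reduction}(a).

(ii) Let $f$ violate~\eqref{eq:domain} at $x$, and put $\varphi(t)=f(tx)$ for $t\ge0$. Then $\varphi$ is concave and
\begin{equation}\label{eq:violation}
(k-1+\alpha)\varphi(y)<yk\,\varphi(1).
\end{equation}
Let $c$ be a supergradient of $(k-1+\alpha)\varphi$ at $y$. It is positive, since~\eqref{eq:violation} implies $\varphi(y)<\varphi(1)$.

Take $k$ disjoint copies of the goods in the support of $x$, and let $b$ be the bundle that equals $x$ on each copy. The supply is $Tb$, where $T\ge1$ is chosen below. For $i\in K=\{1,\ldots,k\}$, let $h_i$ be $f$ applied to the $i$th copy. Let $h_n$ be the Leontief valuation in direction $b$ that values $(T-t)b$ at $(cT/d)(1-t/T)^d$.

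By monotonicity it suffices to consider allocations in which bidder $n$ receives $(T-t)b$ and every other bidder receives her copy of $tx$. So if the scale factors in $K$ sum to $\tau$, welfare exceeds $w_{-K}=cT/d$ by
\[
\Pi(\tau)=\max_{0\le t\le T}\big(\tau\varphi(t)-C_T(t)\big),\qquad C_T(t)=\frac{cT}{d}\Big(1-(1-t/T)^d\Big).
\]
Bernoulli's inequality gives $C_T(t)\ge ct$. Hence, by the choice of $c$ and by~\eqref{eq:violation},
\[
\Pi(k-1+\alpha)\le(k-1+\alpha)\varphi(y)-cy<y\,\big(k\varphi(1)-c\big).
\]
The last two expressions do not depend on $T$. Also $\Pi(k)\ge k\varphi(1)-C_T(1)$, and $C_T(1)\to c$ as $T\to\infty$. So for large $T$ we have $\Pi(k-1+\alpha)<y\,\Pi(k)$, and therefore
\[
\sum_{i\in K}r_i(\vec h)=k\big(\Pi(k)-\Pi(k-1+\alpha)\big)>\Pi(k)=D_K(\vec h).
\]
Now apply Lemma~\ref{lemma:reduction}(b).

(iii) For $j\ge2$, Bernoulli's inequality gives $(1-1/j)^{-\alpha}\le1+\alpha/(j-1)$. So returns to scale at most $\alpha$ imply membership in $\cV_{\alpha,j}$. Conversely, let $v$ lie in every $\cV_{\alpha,j}$, fix $\lambda\in(0,1)$, and put $\ell=\lceil j\ln(1/\lambda)\rceil$. Then $(1-1/j)^\ell\le\lambda$. Monotonicity and $\ell$ applications of~\eqref{eq:domain} give $v(\lambda x)\ge(1+\alpha/(j-1))^{-\ell}v(x)$. The right-hand side tends to $\lambda^\alpha v(x)$ as $j\to\infty$.
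\end{proof}

Combining the three parts gives a counterpart of the Ausubel-Milgrom theorem, with Leontief valuations in the role of additive ones. Markets with two bidders are covered by adding a bidder whose valuation is zero.

\begin{corollary}\label{cor:domain}
Let $\alpha\in(0,1)$. Let $\cV$ be a class of concave valuations that is closed under positive multiples and renaming of goods, and that contains all Leontief valuations of some degree $d\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] For any numbers of bidders and goods and any supply, every $\alpha$-accurate type space with valuations in $\cV$ admits an IC core-selecting auction.
\item[(b)] Every valuation in $\cV$ has returns to scale at most $\alpha$.
\end{enumerate}
\end{corollary}

This domain is incomparable with the substitutes domain, since it contains perfect complements and excludes nonzero linear valuations.

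\paragraph{Remark}
Concavity cannot be dropped from Theorem~\ref{thm:domain}(i). Take any $\alpha,\rho\in(0,1)$, three goods in unit supply, $h_1(x)=x_1^\rho$, $h_2(x)=x_2^\rho$, and
\[
h_3(x)=\max\big\{B\min(x_1,x_2,x_3)^\rho,\ (B-1-\alpha)x_3^\rho\big\}.
\]
All three functions are homogeneous of degree $\rho$. As $B\to\infty$, the welfare at $(t_1h_1,t_2h_2,h_3)$ is $B+\max\{0,t_1+t_2-1-\alpha\}+o(1)$. So $r_1$, $r_2$, and $D_{\{1,2\}}$ all tend to $1-\alpha$, and Lemma~\ref{lemma:reduction}(b) applies.

\section{Exact Accuracy Thresholds}\label{sec:threshold}

We now fix the numbers of bidders and goods, and we allow the accuracy to vary across bidders. For the rest of the paper, let
\[
\rho\in(0,1),\qquad\gamma=\frac1{1-\rho},\qquad k=\min\{m,n-1\}.
\]
Define
\begin{equation}\label{eq:R}
R=\max\left\{\sum_{i\in N}\Big(1-\big(1-(1-\alpha_i)a_i\big)^\gamma\Big)\ :\ a\in\R^N_{\ge0},\ \sum_ia_i=1,\ |\operatorname{supp}a|\le k\right\}.
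\end{equation}

\begin{theorem}\label{thm:ratio}
If all valuations are concave with returns to scale at most $\rho$, then
\[
\sum_{i\in K}r_i\le R\cdot D_K\qquad\text{for every }K\subsetneq N.
\]
For every $n$, $m$, $\rho$, and $\vec\alpha$, the constant $R$ is best possible, even for Leontief valuations. Consequently, if $R\le1$, WT is core-selecting on every $\vec\alpha$-accurate type space of such valuations. If $R>1$, some such type space admits no IC core-selecting auction.
\end{theorem}

The proof of Theorem~\ref{thm:domain}(i) shrinks all of $K$ whenever one member becomes weaker. That is wasteful when there are few goods. Here we split $K$ fractionally into teams of at most $m$ bidders, each of which uses the goods in the same proportions as $K$ does. When a bidder becomes weaker, only her own teams shrink.

\begin{proof}
Let $\vec x$ be efficient. A bidder with $x_i=0$ has $r_i=0$, and removing her from $K$ does not increase $D_K$. So assume that $K\neq\emptyset$ and that $x_j\ne0$ for all $j\in K$. Let $\vec z$ attain $w_{-K}$, and put
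\[
X=\sum_{j\in K}x_j,\qquad G=w_{-K}-\sum_{j\notin K}v_j(x_j).
\]

\emph{Forming teams.} The polyhedron $\{e\in\R^K_{\ge0}:\sum_je_jx_j=X\}$ is bounded and contains the all-ones vector. It is defined by $m$ equations, and $|K|\le n-1$, so each vertex has at most $k$ nonzero coordinates. Write the all-ones vector as a convex combination $\sum_\ell\lambda_\ell e^\ell$ of vertices, with every $\lambda_\ell>0$. Define
\[
M_\ell=\sum_{j\in K}e^\ell_jv_j(x_j),\qquad a^\ell_j=\frac{e^\ell_jv_j(x_j)}{M_\ell},
\]
with $a^\ell=0$ if $M_\ell=0$. Each $a^\ell$, extended by zeros outside $K$, is either zero or feasible in~\eqref{eq:R}. Moreover,
\begin{equation}\label{eq:split}
\sum_\ell\lambda_\ell(M_\ell-G)=\sum_{j\in K}v_j(x_j)-G=D_K.
\end{equation}

\emph{Shrinking teams.} Choose any numbers $y_\ell\in[0,1]$, and put $\bar y=\sum_\ell\lambda_\ell y_\ell$. Give each $j\in K$ the bundle $(\sum_\ell\lambda_\ell e^\ell_jy_\ell)\,x_j$, and give each $j\notin K$ the bundle $\bar yx_j+(1-\bar y)z_j$. The bundles of $K$ sum to $\bar yX$, so this allocation is feasible.

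For each $j\in K$, the weights $\lambda_\ell e^\ell_j$ sum to one over $\ell$. By concavity and the bound on returns to scale, $j$'s value is at least $\sum_\ell\lambda_\ell e^\ell_jy_\ell^\rho\,v_j(x_j)$. By concavity, the bidders outside $K$ have total value at least $w_{-K}-\bar yG$. Hence, for every $i\in K$ and $t\in[0,1]$,
\begin{equation}\label{eq:shrink}
w(tv_i,\vec v_{-i})-w_{-K}\ \ge\ \sum_\ell\lambda_\ell\Big(\big(1-(1-t)a^\ell_i\big)M_\ell\,y_\ell^\rho-y_\ell G\Big).
\end{equation}

\emph{Bounding the rents.} First apply~\eqref{eq:shrink} with $t=1$, with $y_\ell=0$ for one team $\ell$, and with $y_{\ell'}=1$ for all other teams. By~\eqref{eq:split} it reads $D_K\ge D_K-\lambda_\ell(M_\ell-G)$. So $M_\ell-G\ge0$ for every $\ell$.

Next apply~\eqref{eq:shrink} with $t=\alpha_i$ and $y_\ell=\beta_{i\ell}^\gamma$, where $\beta_{i\ell}=1-(1-\alpha_i)a^\ell_i$. Since $1+\rho\gamma=\gamma$, we have $\beta_{i\ell}\,y_\ell^\rho=y_\ell$, so the right-hand side equals $\sum_\ell\lambda_\ell\beta_{i\ell}^\gamma(M_\ell-G)$. Subtracting from~\eqref{eq:split} gives
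\[
r_i\le\sum_\ell\lambda_\ell(M_\ell-G)\big(1-\beta_{i\ell}^\gamma\big).
\]
For each team, $\sum_{i\in K}(1-\beta_{i\ell}^\gamma)\le R$ by~\eqref{eq:R}. The coefficients $\lambda_\ell(M_\ell-G)$ are nonnegative and sum to $D_K$. Therefore $\sum_{i\in K}r_i\le R\,D_K$.

\emph{Tightness.} Let $a$ attain the maximum in~\eqref{eq:R}, and let $K$ be its support. Since $|K|\le k$, we can assign a distinct good $g(i)$ to each $i\in K$ and choose a bidder $o\notin K$. Let all supplies be $1$, and set
\begin{equation}\label{eq:tight}
h_i(x)=a_i\,x_{g(i)}^\rho\quad(i\in K),\qquad h_o(x)=B\Big(\min_{i\in K}x_{g(i)}\Big)^\rho,
\end{equation}
with $h_j=0$ for all other bidders. Suppose each $h_i$ with $i\in K$ is scaled by $t_i$, and put $\tau=\sum_it_ia_i$. By H\"older's inequality and its equality case, the welfare is
\begin{equation}\label{eq:holder}
\max_{0\le y\le1}\big(\tau y^\rho+B(1-y)^\rho\big)=(\tau^\gamma+B^\gamma)^{1/\gamma}.
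\end{equation}
As $B\to\infty$ this equals $B+(\tau^\gamma+o(1))B^{1-\gamma}/\gamma$. We have $\tau=1$ at $\vec h$, $\tau=0$ without $K$, and $\tau=1-(1-\alpha_i)a_i$ when $h_i$ is replaced by $\alpha_ih_i$. So $\sum_{i\in K}r_i(\vec h)/D_K(\vec h)\to R$.

The last two assertions of the theorem now follow from Lemma~\ref{lemma:reduction}.
\end{proof}

\begin{corollary}\label{cor:threshold}
If all accuracies equal $\alpha$, then $R=k\big(1-(1-\frac{1-\alpha}{k})^\gamma\big)$. Hence every $\alpha$-accurate type space of concave valuations with returns to scale at most $\rho$ admits an IC core-selecting auction if and only if $\alpha\ge\alpha^*(k,\rho)$.
\end{corollary}

\begin{proof}
The function $a\mapsto1-(1-(1-\alpha)a)^\gamma$ is concave and vanishes at $0$. By Jensen's inequality, $k$ equal weights attain the maximum in~\eqref{eq:R}. The resulting expression is strictly decreasing in $\alpha$. It equals $1$ when $(k-1+\alpha)/k=(1-1/k)^{1-\rho}$, that is, when $\alpha=\alpha^*(k,\rho)$.
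\end{proof}

With unequal accuracies, good information about some bidders cannot make up for total ignorance about another. If $k\ge2$, $\alpha_1=0$, and $\alpha_2<1$, the weights $(a_1,a_2)=(1-\delta,\delta)$ give $R\ge1-\delta^\gamma+(1-\alpha_2)\delta$. This exceeds $1$ for small $\delta$.

When $R>1$, the designer can use the auctions of~\citep{PBS25}, which minimize revenue over core prices $\vec p\ge\vec p^{\WT}$. Under an efficient rule that charges at least WT prices, bidder $i$ gains at most $p_i-p_i^{\WT}$ by misreporting, because WT is IC~\citep[Section 4]{PBS25}. So the next result bounds the sum of the incentives to deviate.

\begin{corollary}\label{cor:incentives}
Let $R>1$, and let $\bTheta$ be an $\vec\alpha$-accurate type space of concave valuations with returns to scale at most $\rho$. At every $\vec v\in\bTheta$, minimum-revenue core prices $\vec p$ above $\vec p^{\WT}$ satisfy
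\[
\sum_{i\in N}\big(p_i-p_i^{\WT}\big)\le\Big(1-\frac1R\Big)\sum_{i\in N}u_i^{\WT}.
\]
The factor $1-1/R$ is best possible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lemma:reduction}(a) and Theorem~\ref{thm:ratio}, the utilities $u_i^{\WT}/R$ satisfy~\eqref{eq:core}. This proves the bound. For tightness, take the profile $\vec h$ of~\eqref{eq:tight} and the type space $\bTheta(\vec h,K)$. There $u_i^{\WT}=r_i$ for $i\in K$, and $u_i^{\WT}=0$ otherwise. The left-hand side is then at least $\sum_{i\in K}r_i-D_K$, and $\sum_{i\in K}r_i/D_K\to R$.
\end{proof}

For a common accuracy, Bernoulli's inequality gives $R\le(1-\alpha)/(1-\rho)$. The factor in Corollary~\ref{cor:incentives} is therefore at most $(\rho-\alpha)/(1-\alpha)$ in markets of any size. We close the section with a small numerical illustration.

\begin{example}
There are two goods in unit supply, and
\[
v_1(x)=c_1\sqrt{x_1},\qquad v_2(x)=c_2\sqrt{x_2},\qquad v_3(x)=c_3\sqrt{\min(x_1,x_2)}.
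\]
The designer knows that $c_1,c_2\in[4,8]$ and $c_3\in[6,12]$. This leaves the efficient allocation far from determined, since bidder $3$'s share ranges from about $12\%$ to about $69\%$. At $(c_1,c_2,c_3)=(8,8,12)$ the core requires $p_1+p_2\ge4.8$. VCG charges bidders $1$ and $2$ about $0.82$ each, so it is outside the core. WT charges them about $3.37$ each. Since $\alpha=1/2$ exceeds $\alpha^*(2,1/2)=\sqrt2-1$, WT is in the core at every profile of the type space.
\end{example}

\section{Thick Markets and Indivisible Units}

\subsection{Thick Markets}

Against a Leontief bidder, even very small bidders are strong complements. We now show that much coarser information suffices when bidders are small and marginal values do not jump.

For $L\ge1$, call a valuation \emph{$L$-regular} if the following holds for every set $J$ of goods. On bundles with support exactly $J$, the valuation is continuously differentiable in the coordinates in $J$, and
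\[
\partial_gv(x')\ge\theta^{-L}\,\partial_gv(x)\qquad\text{whenever }g\in J,\ \theta\ge1,\text{ and }x\le x'\le\theta x.
\]
Cobb-Douglas valuations $B\prod_gx_g^{c_g}$ with $\sum_gc_g=\rho$ are $1$-regular, since $\partial_gv=c_gv/x_g$. A CES valuation $Q(x)^\rho$, where $Q(x)=(\sum_gc_gx_g^\nu)^{1/\nu}$ and $0\ne\nu\le1$, has $\partial_gv=\rho c_gx_g^{\nu-1}Q^{\rho-\nu}$ wherever $Q>0$. It is therefore $\max\{1,1-\nu\}$-regular.

Call a profile \emph{$\sigma$-thick} if some efficient allocation gives no bidder more than a $\sigma$ fraction of any good.

\begin{theorem}\label{thm:thick}
Let $\sigma\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Let $\bTheta$ be an $\alpha$-accurate type space of concave, $L$-regular valuations with returns to scale at most $\rho$. If $\alpha\ge2(L\sigma)^{1-\rho}$, then WT is in the core at every $\sigma$-thick profile of $\bTheta$.
\item[(ii)] If $\alpha<\frac{\rho}{16}(\rho^2\sigma/8)^{1-\rho}$, there is a two-good market with an $\alpha$-accurate type space of Cobb-Douglas valuations of degree $\rho$ in which every profile is $\sigma$-thick and no IC auction is core-selecting.
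\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\vec x$ be an efficient allocation that witnesses thickness. Since $s>0$, Lagrangian duality gives prices $\pi\in\R^m_{\ge0}$ such that each $x_j$ maximizes $v_j(x)-\pi\cdot x$ over $x\ge0$, and every good with a positive price is fully allocated. Let $\bar u_j=v_j(x_j)-\pi\cdot x_j\ge0$. Then $w_{-K}\le\pi\cdot s+\sum_{j\notin K}\bar u_j=w-\sum_{j\in K}\bar u_j$. By Lemma~\ref{lemma:reduction}(a) it suffices to show that $r_i\le\bar u_i$ for each $i$.

Let $\delta=L\sigma$, which is less than $1$ because $\alpha\le1$. Shrink $i$'s bundle to $\delta x_i$. For each good with a positive price, divide the released amount among the other bidders in proportion to their holdings. Together they hold at least a $1-\sigma$ fraction of that good, so their new bundles satisfy $x_j\le x_j'\le x_j/(1-\sigma)$.

Whenever $j$ holds a positive amount of good $g$, we have $\partial_gv_j(x_j)=\pi_g$. Integrating along the segments from $x_j$ to $x_j'$ and using regularity, the other bidders gain in total at least
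\[
(1-\sigma)^L(1-\delta)\,\pi\cdot x_i\ \ge\ (1-2\delta)\,\pi\cdot x_i.
\]
Evaluating $(\alpha v_i,\vec v_{-i})$ at the new allocation, and using $\pi\cdot x_i\le v_i(x_i)$, we obtain
\[
r_i\le(1-\alpha\delta^\rho)v_i(x_i)-(1-2\delta)\,\pi\cdot x_i\le\bar u_i+(2\delta-\alpha\delta^\rho)\,v_i(x_i)\le\bar u_i.
\]

(ii) Take two goods in unit supply, and let $a=\rho\sigma^{1-\rho}/4$. Let $K=\{1,2\}$, $h_1(x)=ax_1^\rho$, and $h_2(x)=ax_2^\rho$. Add $n'=\lceil1/\sigma\rceil$ known bidders, each with valuation $(n')^{\rho-1}(x_1x_2)^{\rho/2}$. By concavity it is efficient for them to split their goods equally. They then act as one bidder with valuation $(x_1x_2)^{\rho/2}$, and each holds at most $\sigma$ of each good.

Put $c(y)=1-(1-y)^{\rho/2}$, so that $c(y)\ge\rho y/2$. At scale factors $(t_1,t_2)\in[0,1]^2$ the welfare is $1+W(t_1,t_2)$, where
\[
W(t_1,t_2)=\max_{y\in[0,1]^2}\Big(t_1ay_1^\rho+t_2ay_2^\rho-c(y_1)-c(y_2)+c(y_1)c(y_2)\Big).
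\]
At a maximizer, $\bar y=\max(y_1,y_2)$ satisfies $0\le2a\bar y^\rho-\rho\bar y/2$. So $\bar y\le(4a/\rho)^\gamma=\sigma$, and every profile is $\sigma$-thick.

Let $y^*\in(0,\sigma]$ attain $W(1,0)=\max_y(ay^\rho-c(y))$. Since $y^*\le1/2$, the first-order condition gives $a\rho(y^*)^{\rho-1}=c'(y^*)\le\rho$, so $y^*\ge a^\gamma$. Taking $y_1=y_2=y^*$ shows that
\[
W(1,1)\ge2W(1,0)+c(y^*)^2\ge2W(1,0)+\rho^2a^{2\gamma}/4.
\]
At a maximizer for $W(1,\alpha)$ we have $y_1\le1/2$, and hence $1-c(y_1)\ge1/2$. So
\[
W(1,\alpha)\le W(1,0)+\max_{y\ge0}\big(\alpha ay^\rho-\rho y/4\big)\le W(1,0)+(4\alpha a)^\gamma.
\]
By symmetry, at $\vec h$ we get
\[
r_1+r_2-D_K=W(1,1)-2W(1,\alpha)\ge\rho^2a^{2\gamma}/4-2(4\alpha a)^\gamma.
\]
This is positive when $\alpha<\frac a4(\rho^2/8)^{1-\rho}$, which is the assumed bound. Now apply Lemma~\ref{lemma:reduction}(b).
\end{proof}

\subsection{Indivisible Units}\label{sec:units}

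Suppose now that each good $g$ is sold in $q$ identical indivisible units of size $s_g/q$. This is an ordinary CA with $mq$ items. For $\mu>0$, call a profile in this CA \emph{$(\rho,\mu)$-admissible} if its valuations are restrictions of concave valuations with returns to scale at most $\rho$, and $v_i(s)\ge\mu\sum_jv_j(s)$ for every bidder $i$. The second condition says that bidders are of comparable size.

\begin{theorem}\label{thm:units}
Let $\alpha\in(0,1)$, and let $R$ be as in Corollary~\ref{cor:threshold}.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*(k,\rho)$ and $q\ge\dfrac{n^2}{(1-R)(1-\rho)\mu^\gamma}$, then WT is core-selecting on every $\alpha$-accurate type space of $(\rho,\mu)$-admissible profiles.
\item[(ii)] If $\alpha<\alpha^*(k,\rho)$, there is a $\mu>0$ such that, for all large $q$, some $\alpha$-accurate type space of $(\rho,\mu)$-admissible profiles admits no IC core-selecting CA.
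\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$, $r_i$, and $D_K$ refer to the divisible market, and let $w^q$, $r_i^q$, and $D_K^q$ refer to the CA. Put $\eta=n/q$, which we may assume is at most $1$. Scale a feasible allocation by $1-\eta$ and round every quantity up to a whole number of units. The result is feasible, and by concavity each bidder keeps at least a $1-\eta$ fraction of her value. Hence $(1-\eta)w\le w^q\le w$ at every profile of concave valuations.

(i) Here $R<1$. Fix a nonempty $K\subsetneq N$. The rounding bound and Theorem~\ref{thm:ratio} give
\[
\sum_{i\in K}r_i^q\le R\,D_K+(n-1)\eta w,\qquad D_K^q\ge D_K-\eta w.
\]
By Lemma~\ref{lemma:reduction}(a) it suffices to show that $(1-R)D_K\ge n\eta w$.

Fix $i\in K$. In the divisible market, give her the bundle $ys$ and scale an optimal allocation for the other bidders by $1-y$. This shows that $w\ge y^\rho v_i(s)+(1-y)^\rho w_{-\{i\}}$ for all $y\in[0,1]$. By~\eqref{eq:holder}, $w^\gamma\ge v_i(s)^\gamma+w_{-\{i\}}^\gamma$. Since $v_i(s)\ge\mu w$,
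\[
D_K\ge w-w_{-\{i\}}\ge\big(1-(1-\mu^\gamma)^{1-\rho}\big)w\ge(1-\rho)\mu^\gamma w.
\]
The bound on $q$ now gives $(1-R)D_K\ge n\eta w$.

(ii) Here $R>1$, so the profile~\eqref{eq:tight} has $\sum_{i\in K}r_i>D_K$ for large $B$. Replace each zero valuation by $\delta x_1^\rho$. This changes every welfare by at most $n\delta$, so the strict inequality survives for small $\delta>0$. All profiles in $\bTheta(\vec h,K)$ are then $(\rho,\mu)$-admissible with $\mu=\alpha\min_ih_i(s)/\sum_jh_j(s)>0$. By the rounding bound, $\sum_{i\in K}r_i^q>D_K^q$ for all large $q$. Now apply Lemma~\ref{lemma:reduction}(b).
\end{proof}

\section{Conclusions and Future Research}

We asked when multiplicative estimates of bidders' valuations guarantee an IC core-selecting auction. For general indivisible items they do not enlarge the gross-substitutes domain. For divisible goods and concave valuations they support a different maximal domain, which is defined by returns to scale and includes perfect complements. We determined the accuracy required for every number of bidders and goods, showed that it tends to zero in thick markets with regular valuations, and transferred the threshold to CAs with many units and comparable bidders.

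Several questions remain. Our exact threshold is attained by Leontief valuations, and we do not know the exact threshold for Cobb-Douglas or CES valuations in markets that are not thick. We also do not know the smallest number of units for which Theorem~\ref{thm:units}(i) holds. Finally, our Bayesian impossibility uses priors concentrated on the highest types. For a given diffuse prior, Bayesian IC core selection may need less accurate information.

\end{document}
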